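# Growth Rates of Witnesses for Behavioural Distances on Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast witnesses for a strict lower bound on a behavioural distance grow when the bound approaches the distance. Fix two states of a finite labelled Markov chain with the undiscounted Kantorovich distance. Let $n(k)$ be the size of the smallest formula of the usual non-expansive modal logic that certifies their distance up to an error of $2^{-k}$. Size is measured on the syntax tree, without sharing.

We show that either $\log n(k)=\Theta(k^{1/r})$ for a positive integer $r$, or $\log n(k)=O(\log^2k/\log\log k)$. Every $r$ occurs in a chain with $5r$ states, and a chain with seven states attains the last bound. For rational transition probabilities one can decide which case holds and compute $r$.

## 1 Introduction

Behavioural distances of probabilistic systems are least fixpoints, and they are characterized by a real-valued modal logic [3, 5]. A formula whose values at two states are far apart therefore certifies a lower bound for their distance. Rady and van Breugel [11] construct such formulas for every stage of the Kleene iteration and show that in general no formula attains the distance itself. König and Messing [10] derive such formulas, which they call *witnesses*, from finitary strategies in fixpoint games. They get around the missing exact formula by certifying bounds that are *way-below* the fixpoint, which here means strictly smaller.

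We ask what this strictness costs. If the system is fixed and the bound moves towards the fixpoint, how does the smallest witness grow?

For an error of $\varepsilon=2^{-k}$, modal depth $O(k)$ suffices. A recursive construction uses several earlier witnesses at each level, so it yields a formula of size $2^{O(k)}$. Some systems need this size, while others have witnesses of size $O(k)$. One might expect that growth in $k$ is always either polynomial or exponential. Instead there is an infinite discrete scale

$$2^{\Theta(k)},\qquad 2^{\Theta(\sqrt k)},\qquad 2^{\Theta(\sqrt[3]k)},\qquad\dots$$

and every growth rate outside this scale is at most $k^{O(\log k/\log\log k)}$ (Theorem 15). All these rates, including the last one, are attained (Theorems 17 and 18). In particular, the least size of a witness is either $\varepsilon^{-\Theta(1)}$ or at most $2^{O(\sqrt{\log(1/\varepsilon)})}$.

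Earlier lower bounds for distinguishing formulas [7, 13] concern families of systems of growing size. We know of no earlier classification in terms of precision.

**Setup:** A witness remains small if it passes the values of a single precise subformula through many modalities, without copying it. The values along such a stretch satisfy a periodic system of linear constraints, whose solutions we call *threads*.

A thread of length $J$ may force another pair of states to be separated with an error that is exponentially small in $J$. If this costs $w(J)$, and a constant number of copies suffices to start a new thread, then $k$ bits of precision cost about $2^{k/J}w(J)$. Optimizing over $J$ turns the exponent $1/r$ into $1/(r+1)$. Most of our work consists in showing that this trade-off governs every finite labelled Markov chain.

All proofs are in the appendix.

## 2 Preliminaries

**Markov Chains and Behavioural Metrics:** We fix a labelled Markov chain $(X,\delta,\ell)$ with finite state space $X$, transition function $\delta\colon X\to\mathcal D(X)$ and labelling $\ell\colon X\to\Lambda$. Probabilities are real unless stated otherwise. We write $\nu(f)$ for the expectation of $f$ under a distribution $\nu$, and set $\bigcirc f(x)=\delta(x)(f)$. A BSCC is a bottom strongly connected component.

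For a pseudometric $e\colon X\times X\to[0,1]$, let $\mathsf{beh}(e)(x,y)=1$ if $\ell(x)\ne\ell(y)$. Otherwise let

$$\mathsf{beh}(e)(x,y)=\max\{\bigcirc h(x)-\bigcirc h(y)\mid h\colon X\to[0,1]\text{ non-expansive wrt. }e\}.$$

By Kantorovich duality, this is also the least expectation of $e$ under a coupling of $\delta(x)$ and $\delta(y)$. The behavioural distance is $d=\mu\,\mathsf{beh}=\sup_i\mathsf{beh}^i(0)$. If $\delta$ is rational, then $d$ is rational and computable [4].

Let $d_{\min}$ be the least positive value of $d$, or $1$ if there is none. Let $\mathcal N\subseteq[0,1]^X$ be the polytope of functions that are non-expansive wrt. $d$. It is closed under $\bigcirc$.

**Logic:** As in [10, 11], formulas are given by

$$\varphi::=[\lambda]\mid\bigcirc\varphi\mid 1-\varphi\mid\varphi\ominus c\mid\max(\varphi,\varphi)\qquad(\lambda\in\Lambda,\ c\in\mathbb Q\cap[0,1]).$$

Here $[\lambda]$ is the indicator function of a label and $\ominus$ is truncated subtraction. Every formula denotes a function in $\mathcal N$. The *size* $|\varphi|$ is the number of nodes of the syntax tree other than negations.

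Negations can be pushed to the leaves without changing the size. We therefore assume that formulas are built from *literals* $[\lambda]$ and $1-[\lambda]$ by means of $\bigcirc$, $\max$, $\min$ and the shifts $\varphi\oplus c=\min(1,\max(0,\varphi+c))$ for $c\in\mathbb Q$.

**Positivity:** We use two classical facts.

- *Stiemke's lemma:* over an ordered field $\mathbb F$, a subspace of $\mathbb F^m$ either contains a strictly positive vector or is orthogonal to a non-zero non-negative vector.
- *Pólya's theorem:* if a real polynomial $f$ is positive on $(0,\infty)$, then $(1+z)^Mf(z)$ has non-negative coefficients for all large $M$.

**Constants:** Logarithms are binary. The letter $C$ denotes a large constant that may change between statements. All constants, including those in asymptotic notation, may depend on the chain. They never depend on the parameters $k,J,M,\tau,\eta,\varepsilon$.

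## 3 Witnesses and Their Size

**Definition 1 (deficit, witness size).** The *deficit* of $h\in\mathcal N$ at a pair $p=(x,y)$ is
$$\Delta_p(h)=d(x,y)-h(x)+h(y)\ge0.$$
For real $k\ge0$, let $n_p(k)$ be the least size of a formula $\varphi$ with $\Delta_p(\varphi)<2^{-k}$.

For $K\subseteq X\times X$ we write $K^c$ for its complement and set $n_K=\max_{p\in K}n_p$ and $m_K=\min_{p\in K}n_p$, where $n_\emptyset=1$ and $m_\emptyset=\infty$.

In the terminology of [10], $n_p(k)$ is the least size of a primal (equivalently, dual) witness for the bound $d(x,y)-2^{-k}$, provided this bound is positive.

A pair is *trivial* if its states have distance $0$ or different labels. In that case $n_p=1$.

**Example 2 (Loop and Coins).** Let $t$ and $y$ be absorbing, let $\delta(x)=\frac12x+\frac12t$, and let $\ell(x)=\ell(y)\neq\ell(t)$, as in [11]. The formula $\bigcirc^i[\ell(t)]$ has deficit $2^{-i}$ at $(x,y)$, so $n_{(x,y)}(k)=O(k)$.

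Our running example consists of two biased coins. The states $x_1,x_2$ are labelled heads, the states $y_1,y_2$ are labelled tails, and
$$\delta(x_1)=\delta(y_1)=\tfrac23x_1+\tfrac13y_1,\qquad\delta(x_2)=\delta(y_2)=\tfrac13x_2+\tfrac23y_2.$$
Let $D=d(x_1,x_2)=d(y_1,y_2)$. The function with values $1,\,1-D,\,D,\,0$ on $x_1,x_2,y_1,y_2$ shows that $D\ge\frac13+\frac23D$, so $D=1$. We will see that $n_{(x_1,x_2)}(k)=2^{\Theta(k)}$.

To assemble formulas we use the familiar max-min interpolation from expressivity proofs (cf. [3, 11]), with a separate tolerance at each state.

**Lemma 3.** Let $h\colon X\to[0,1]$ and $e^-,e^+\colon X\to(0,\infty)$. Assume that for all $x,y$ there is a formula $\varphi_{xy}$ with
$$\varphi_{xy}(x)-\varphi_{xy}(y)>h(x)-h(y)-e^-(x)-e^+(y).$$
Then there is a formula $\psi$ with $h-e^-\le\psi\le h+e^+$ and $|\psi|\le\sum_{x,y}(|\varphi_{xy}|+2)$.

To take formulas apart we follow a pair down the syntax tree, an idea from [1, 9]. The *atoms* of $\psi$ are its maximal subformula occurrences that are literals or start with $\bigcirc$. The *offset* $c_\theta$ of an atom $\theta$ is the sum of the shifts on the path from the root to $\theta$. We say that $\theta$ *serves* $(x,y)$ if
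$$\psi(x)\le\theta(x)+c_\theta\quad\text{and}\quad\psi(y)\ge\theta(y)+c_\theta.$$

**Lemma 4.** If $\psi(x)>\psi(y)$, then some atom of $\psi$ serves $p=(x,y)$. If $\theta$ serves $p$, then $|c_\theta|\le1$ and $\Delta_p(\theta)\le\Delta_p(\psi)$. Moreover $|\psi-\theta-c_\theta|\le\Delta_p(\psi)$ at both $x$ and $y$.

**Lemma 5.** For every pair $p$ we have $n_p(k)\le2^{C(k+1)}$.

Let $p$ be non-trivial. A pair $q$ is a *successor* of $p$ if every $h\in\mathcal N$ with $\Delta_p(\bigcirc h)=0$ satisfies $\Delta_q(h)=0$.

**Lemma 6.** Let $p$ be non-trivial.

1. If $q$ is a successor of $p$, then $\Delta_q(h)\le C\Delta_p(\bigcirc h)$ for all $h\in\mathcal N$.
2. If a set $H$ of pairs contains no successor of $p$, then $n_p(k)\le C\,n_{H^c}(k+2)$.

## 4 Threads

### 4.1 Patterns

We now describe the values of nested formulas in which each formula inherits some of its values from the next one.

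**Definition 7 (pattern, thread).** A *pattern* of period $\pi$ is a $\pi$-periodic sequence $S=(S_j)_{j\in\mathbb Z}$ of sets of pairs. Let $V_j$ be the set of states occurring in $S_j$.

A *$\tau$-thread* of $S$ on an interval $I\subseteq\mathbb Z$ is a sequence $(h_j,c_j)_{j\in I}$ in $\mathcal N\times[-1,1]$ such that
$$\Delta_q(h_j)\le\tau\quad(q\in S_j),\qquad|h_j(x)-\bigcirc h_{j+1}(x)-c_j|\le\tau\quad(x\in V_j),$$
whenever the indices lie in $I$. A *thread* is a $0$-thread. The pattern is *feasible* if it has a $\pi$-periodic thread on $\mathbb Z$.

A pair outside $S_j$ has to be separated by some other subformula. The cost of that subformula depends on how large a deficit the thread permits at this pair. There are only three possibilities.

**Proposition 8.** An infeasible pattern has no $(1/C)$-thread on an interval of length $C$.

For a feasible pattern, each $(q,i)\in X^2\times\mathbb Z$ can be classified as *wide*, *narrow* or *tight*, depending only on $q$ and $i\bmod\pi$, such that the following holds for all integers $J\ge2$ and all $\tau\in[0,1]$.

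1. There is a thread on $[0,J]$ with $\Delta_q(h_i)\ge J^{-C}$ for all wide $(q,i)$ and $\Delta_q(h_i)\ge2^{-CJ}$ for all narrow $(q,i)$, where $0\le i\le J$.
2. If $(q,i)$ is not wide, then every $\tau$-thread on $[i-CJ,i+CJ]$ satisfies $\Delta_q(h_i)\le2^{-J}+C\tau$.
3. If $(q,i)$ is tight, then every $\tau$-thread on $[i-C,i+C]$ satisfies $\Delta_q(h_i)\le C\tau$.

For rational $\delta$, feasibility and the classification are computable.

### 4.2 Saturation

Fix a set $H$ of non-trivial pairs, to be thought of as the expensive ones. If a pair of $H$ is tight, then the thread itself has to separate it, or else a second expensive subformula is needed.

**Definition 9 (saturation, blocked pattern).** A *cycle* is a periodic sequence $(p_j)_{j\in\mathbb Z}$ in $H$ in which $p_{j+1}$ is a successor of $p_j$. Let $\pi$ be a common multiple of its period and of the periods of all BSCCs of the chain.

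Start with $S_j=\{p_j\}$. While $S$ is feasible and some $(q,i)$ with $q\in H\setminus S_i$ is tight, add $q$ to all $S_j$ with $j\equiv i\pmod\pi$. The result is a *saturated pattern* of the cycle.

Consider the Markov chain on $X\times\mathbb Z/\pi$ that moves from $(x,j)$ to $(y,j+1)$ with probability $\delta(x)(y)$. The *core* $Z$ is the union of those of its BSCCs that lie in $V=\{(x,j)\mid x\in V_j\}$. The pattern is *blocked* if $(x,0),(y,0)\in Z$ for some $(x,y)\in S_0$.

A thread need not reduce errors on the core, so blocked patterns require a separate argument.

**Example 10 (A Blocked Pattern).** In the running example let $H=\{(x_1,x_2),(y_1,y_2)\}$. The only $h$ with $\Delta_{(x_1,x_2)}(\bigcirc h)=0$ is the indicator function of the first coin. Hence $(x_1,x_2)$ is its own successor, and saturation gives $S_j=H$. Repeating $h$ gives a thread. The core contains all states, so the pattern is feasible and blocked.

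## 5 Transforming Witnesses and Threads

In Sections 5.1 and 5.2, $S$ is a saturated pattern of a cycle $(p_j)$ in $H$, and $0<\tau\le d_{\min}$.

### 5.1 From Witnesses to Threads

A formula is *$\tau$-heavy* if its deficit at some pair of $H$ is less than $\tau$. It *$\tau$-branches* if it contains two disjoint $\tau$-heavy subformula occurrences.

Assume that $\psi=\psi_0$ does not $\tau$-branch. If $\psi_j$ is $\tau$-heavy, then by Lemma 4 it has exactly one $\tau$-heavy atom. This atom serves every $q\in H$ with $\Delta_q(\psi_j)<\tau$. It is not a literal, so we can write it as $\bigcirc\psi_{j+1}$, and we denote its offset by $c_j$. The sequence $(\psi_j,c_j)$ is the *spine* of $\psi$.

**Proposition 11.** Assume that the cycle is reachable from $p\in H$ via successors in $H$. Let $M\ge1$ be an integer. If $\Delta_p(\psi)\le2^{-CM}\tau$ and $\psi$ does not $\tau$-branch, then a segment of its spine is, after renumbering, a $2^{-M}\tau$-thread of $S$ on $[-M,M]$.

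### 5.2 From Threads to Witnesses

**Proposition 12.** Let $S$ be feasible and not blocked. Let $K$ be a set of pairs such that $(q,i)$ is wide for all $q\in K$ and all $i$. Then, for $p=p_0$ and $C\le J\le k$,
$$n_p(k)\le2^{Ck/J}\,k^C\,\bigl(n_{H^c}(Ck)+n_{K^c}(CJ)\bigr).\tag{1}$$

**Proposition 13.** Let $S$ be feasible and blocked. Then one of the following holds.

1. Some $p\in H$ satisfies $n_p(k)\le Ck\,n_{H^c}(k+2)$ for $k\ge1$.
2. For every $\tau$, the spine of a formula that does not $\tau$-branch contains no $(\tau/C)$-thread of $S$ on $[0,C]$, under any renumbering.

A valid alternative, and in the first case the pair $p$, can be read off from $S$, $H$ and the transition graph.

### 5.3 The Classification

The two transformations give a trade-off between the number of copies and the precision needed at a given set of pairs.

**Theorem 14.** For every set $K$ of pairs there is a set $K^+$ of pairs such that, for all $C\le J\le k$,
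$$n_p(k)\le2^{Ck/J}\,k^C\,n_{K^c}(CJ)\qquad\text{if }p\notin K^+,\tag{2}$$
$$n_p(k)\ge\min\{2^{k/(CJ)-2},\,m_K(J)\}\qquad\text{if }p\in K^+.\tag{3}$$
For rational $\delta$, such a set is computable.

Iterating $K\mapsto K^+$ from the empty set sorts the pairs by their growth rates.

**Theorem 15.** For every finite labelled Markov chain and every pair $p$ of states, exactly one of the following holds as $k\to\infty$.

1. $\log n_p(k)=\Theta(k^{1/r})$ for an integer $r$ with $1\le r\le|X|^2$.
2. $\log n_p(k)=O(\log^2k/\log\log k)$.

For rational transition probabilities, the case that holds and the integer $r$ are computable.

## 6 Case Studies

### 6.1 A Gadget

Let $z,z'$ be two states with the same label. The *gadget over $(z,z')$* consists of five further states. The states $a,a'$ share one label, the states $b,b',b''$ share a second one, and no other state carries either label. Their transitions are:

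| State | Successor distribution |
|---|---|
| $a$ | $\frac15b+\frac25b''+\frac25z'$ |
| $a'$ | $\frac15b'+\frac45a'$ |
| $b$ | $\frac3{25}a+\frac25b+\frac{12}{25}z'$ |
| $b'$ | $\frac3{25}a'+\frac25b'+\frac{12}{25}z'$ |
| $b''$ | $\frac3{25}a'+\frac25b'+\frac{12}{25}z$ |

A thread that carries both $(a,a')$ and $(b,b')$ drives the value of $b'$ towards $\frac35$ at a geometric rate. The value of $b''$ has to remain $1$, and $d(b'',b')$ will be $\frac25$. So the thread needs ever better witnesses for $(z,z')$. With a second copy of the current formula, the value of $b'$ can be raised again.

**Proposition 16.** Assume that a chain with rational probabilities contains the gadget over $(z,z')$, and that $d(z,z')$ equals $\frac56$ or $d(a,a')$. Then $d(a,a')=d(z,z')=\frac56$. Writing $n=n_{(a,a')}$ and $w=n_{(z,z')}$, we have for all integers $J$ with $C\le J\le k$
$$\min\{2^{k/(CJ)-2},\,J\,w(J)\}\ \le\ n(k)\ \le\ 2^{Ck/J}\,J\,w(CJ).$$

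### 6.2 Stacking Gadgets

We start from the two coins and repeatedly use the pair $(a,a')$ of one gadget as the pair $(z,z')$ of the next.

**Theorem 17.** For every $r\ge1$ there is a labelled Markov chain with $5r$ states and rational probabilities that has a pair $p$ with $\log n_p(k)=\Theta(k^{1/r})$.

### 6.3 Feeding the Gadget into Itself

**Theorem 18.** Consider the seven-state chain consisting of the gadget and the states $z,z'$, where $z$ moves to $a$ and $z'$ moves to $a'$ with probability $1$. Then
$$\log n_{(a,a')}(k)=\Theta(\log^2k/\log\log k).$$

## 7 Conclusion

For a fixed finite labelled Markov chain, we have determined all growth rates of witness size above $k^{O(\log k/\log\log k)}$, up to a constant factor in the exponent. This threshold is itself attained. The lower bounds hold for all formulas, so they apply to any strategy in the games of [10] and to the constructions of [11, 12].

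The results concern formulas that are written out. With shared subformulas, the proof of Lemma 5 gives size $O(k)$. Bounds with sharing for other equivalences and distances can be found in [8, 13]. Counting the bits of the rational constants does not affect Theorems 15, 17 and 18: all connectives are non-expansive, so the constants in a formula of size $2^{O(k)}$ can be rounded to $O(k)$ bits.

The proof of Proposition 8 removes constraints in the manner of facial reduction [2]. It also uses the one-variable case of a positivity criterion of Einsiedler, Mouat and Tuncel [6]. Related tools, namely exponential-polynomial solutions, Smith forms and positive annihilating polynomials, appear in recent work on the termination of linear constraint loops [14, 15]. What we need in addition is the gap between polynomially and exponentially small deficits.

We have not classified the rates below the quasi-polynomial threshold, nor determined the complexity of computing $r$. It is also open whether further connectives, such as convex combinations, change the scale.

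## A Proofs for Section 3

**Proof of Lemma 3.** Since the inequality is strict, there is $c_{xy}\in\mathbb Q$ with
$$\varphi_{xy}(x)+c_{xy}\ge h(x)-e^-(x),\qquad\varphi_{xy}(y)+c_{xy}\le h(y)+e^+(y).$$
Truncation to $[0,1]$ preserves both inequalities. Take $\psi=\max_x\min_y(\varphi_{xy}\oplus c_{xy})$. ∎

**Proof of Lemma 4.** We use induction on $\psi$. If $\psi$ is itself an atom, it serves $p$ with offset $0$. For a maximum, pass to an argument that attains it at $x$. For a minimum, pass to an argument that attains it at $y$. If $\psi=\varphi\oplus c$, then $\varphi(x)>\varphi(y)$. Also $\psi(x)>0$ and $\psi(y)<1$, so $\psi(x)\le\varphi(x)+c$ and $\psi(y)\ge\varphi(y)+c$. In each case, an atom that serves $p$ in the subformula also serves it in $\psi$.

If $\theta$ serves $p$, then the numbers $\theta(x)+c_\theta-\psi(x)$ and $\psi(y)-\theta(y)-c_\theta$ are non-negative. Their sum is $\Delta_p(\psi)-\Delta_p(\theta)$. This gives the remaining claims. ∎

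**Proof of Lemma 5.** Let $d_i=\mathsf{beh}^i(0)$, and choose $i_0$ with $d_{i_0}\ge d/2$. By the coupling description, $\mathsf{beh}$ is monotone and concave, and hence so is $\mathsf{beh}^{i_0}$. Thus $d_i\ge(1-t)d$ implies $d_{i+i_0}\ge(1-t)d+td/2$. It follows that $d-d_{ji_0}\le2^{-j}$.

It remains to show that for all $i,x,y$ and $\eta>0$, some formula $\varphi$ of size at most $(4|X|^2)^i$ satisfies $\varphi(x)-\varphi(y)>d_i(x,y)-\eta$. If $i=0$ or the labels differ, take $[\ell(x)]$. Otherwise let $h$ attain the maximum in $\mathsf{beh}(d_{i-1})(x,y)$. By induction and Lemma 3, we obtain $\psi$ within $\eta/3$ of $h$, and $\bigcirc\psi$ is as required. ∎

**Proof of Lemma 6.** (1) Both sides are affine and non-negative on $\mathcal N$. It suffices to choose $C$ so that the inequality holds at the finitely many vertices.

(2) By averaging, we obtain $h\in\mathcal N$ with $\Delta_p(\bigcirc h)=0$ and $\Delta_q(h)>0$ for all $q\in H$. Apply Lemma 3 with $e^\pm=2^{-k-2}$. For $q\in H$ use a fixed formula with deficit below $\Delta_q(h)$. For $q\notin H$ use a smallest formula with deficit below $2^{-k-2}$. The resulting $\psi$ satisfies $\Delta_p(\bigcirc\psi)\le2^{-k-1}$. ∎

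## B Proofs for Section 4

The following lemma is the one-variable form of the criterion in [6]. We include a proof for completeness.

**Lemma 19.** Let $N\subseteq\mathbb R[z]^I$ be a submodule, with $I$ finite. Assume that for every $r>0$ there is $y\in N$ such that $y(r)$ is strictly positive. Then $N$ contains a vector whose entries are all non-zero and have non-negative coefficients.

*Proof.* Order $\mathbb R(z)$ by the sign at large arguments, and apply Stiemke's lemma to the span of $N$. A non-zero non-negative orthogonal vector, evaluated at a large $r$, would contradict the assumption. Clearing denominators, we get $y^\infty\in N$ that is positive on some interval $[R,\infty)$ with $R\ge1$. In the same way, enlarging $R$ if necessary, we get $y^0\in N$ that is positive on $(0,1/R]$.

A partition of unity and Weierstrass approximation give $y^1\in N$ that is positive on $[1/(3R),3R]$. For large $M$, the vector
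$$y^1+(z/2R)^My^\infty+(2Rz)^{-M}y^0$$
is positive on $(0,\infty)$. Indeed, on $[1/(3R),3R]$ the negative parts of the last two terms tend to $0$ uniformly. Outside this interval, one of these two terms is positive and dominates the rest. Now multiply by $z^M$ and apply Pólya's theorem. ∎

**Proof of Proposition 8.** Group the variables into blocks $u_t=(h_j,c_j)_{t\pi\le j<(t+1)\pi}$, and write the constraints as
$$w(u_t,u_{t+1}):=Fu_t+Gu_{t+1}+g\ge0.$$
The rows are the inequalities defining $\mathcal N\times[-1,1]$ for both blocks, and the thread conditions for all $j$ in the first block. An equation contributes two rows. A $\tau$-thread gives a bounded sequence with $w\ge-\tau$. We classify all rows, and $(q,i)$ receives the class of the row $\Delta_q(h_i)\ge0$ of the first block.

The average $\bar u$ of $M$ consecutive blocks of a $\tau$-thread satisfies $w(\bar u,\bar u)\ge-\tau-O(1/M)$. By compactness, this proves the claim on infeasible patterns.

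Now let $S$ be feasible. Translate a periodic thread to the origin, so that $g\ge0$. The rows with $g_i>0$ are declared wide. Let $I$ be the set of the remaining rows, and let
$$N_I=\{y\in\mathbb R[z]^I\mid y^{T}(F+zG)_I=0\}.$$
A *reduction at rate $r>0$* chooses a non-zero vector $\omega\ge0$ with $y(r)\cdot\omega=0$ for all $y\in N_I$, and removes the support of $\omega$ from $I$. We proceed as follows.

- First we reduce at rate $1$ as long as possible. The removed rows are wide.
- Then we reduce at arbitrary rates as long as possible. The removed rows are narrow.
- The rows that remain are tight.

*Claim 1.* Let $E_r$ be the space of sequences $r^tf(t)$ with $f$ a polynomial. We first show that for each reduction there is a sequence $\xi$ with components in $E_r$ such that
$$(F\xi_t+G\xi_{t+1})_I=r^t\omega,$$
where $I$ is the set of rows before the reduction.

Take a Smith form $U(F+zG)_IU'=D$, and let $z$ act on sequences as the shift. The rows of $U$ that correspond to zero rows of $D$ belong to $N_I$, so they annihilate $(r^t\omega)_t$. Every non-zero polynomial in the shift is surjective on $E_r$. Hence $D\zeta=U(r^t\omega)_t$ has a solution, and we set $\xi=U'\zeta$.

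Let $\xi^1,\xi^2,\dots$ belong to the successive reductions. Put $\epsilon_0=1$. Put $\epsilon_l=\epsilon_{l-1}J^{-C'}$ in the first phase and $\epsilon_l=\epsilon_{l-1}2^{-C'J}$ in the second phase. Consider $u_t=\sum_{l\ge1}\epsilon_l\xi^l_t$ for $0\le t\le J+1$.

A row $i$ that is removed by reduction $l$ receives nothing from earlier summands, and it receives $\epsilon_lr^t\omega_i$ from summand $l$. On our interval, the sequences of the first phase are bounded by $J^{O(1)}$ and those of the second phase by $2^{O(J)}$. So for large $C'$, the later summands cancel at most half of this amount. Likewise, rows with $g_i>0$ stay above $g_i/2$. Tight rows have value $0$. This gives the required thread.

*Claim 2.* Let $I$ be the set of rows left after the first phase. By Stiemke's lemma there is $y=\sum_{s=0}^{e}y_sz^s\in N_I$ with $y(1)>0$. For a $\tau$-thread let $v_t=w(u_t,u_{t+1})_I+\tau\mathbf 1$. These vectors are non-negative and bounded, and
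$$\sum_{s=0}^ey_s\cdot v_{t+s}=\tau\,y(1)\cdot\mathbf 1.\tag{4}$$
Multiply (4) by $\rho^{|t|}$ and sum over $|t|\le M$. For $|l|\le M-e$, the coefficient of $v_{l,i}$ is $\sum_sy_{s,i}\rho^{|l-s|}$. If the constant $\rho<1$ is close enough to $1$, this is at least $\rho^{|l|}y_i(1)/2$. The remaining terms contribute $O(\rho^M)$. Hence $v_{0,i}=O(\rho^M+\tau)$ for all $i\in I$. Taking $M$ proportional to $J$ proves the claim.

*Claim 3.* After the second phase, Stiemke's lemma shows that $N_I$ satisfies the assumption of Lemma 19. For the resulting $y$, all terms on the left of (4) are non-negative, and every row has a positive coefficient for some $s$. Taking $t=-s$ gives $v_{0,i}=O(\tau)$.

*Computability.* For rational data, feasibility is a linear program, and the Smith form over $\mathbb Q[z]$ yields a basis of $N_I$. The existence of a reduction with a given support is then a sentence in the decidable first-order theory of the reals. ∎

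## C Proofs for Section 5

**Proof of Proposition 11.** Follow successors from $p$ into the cycle and then around it. By Lemmas 4 and 6(1), the deficit at the current pair grows by at most a constant factor in each step along the spine, as long as it stays below $\tau$.

Let $D\ge1$ be a constant. If $C$ is large enough, Lemma 4 shows that a segment of the spine is a $(2^{-M}\tau/D)$-thread of the initial pattern on $[-M-D,M+D]$.

Now assume that we have an $\eta$-thread of the current pattern, and that saturation adds a tight $(q,i)$. Proposition 8(3) gives $\Delta_q(\psi_j)=O(\eta)$ for all $j\equiv i$, except within a bounded distance from the ends. If this bound is less than $\tau$, then $\bigcirc\psi_{j+1}$ serves $q$. By Lemma 4, we obtain an $O(\eta)$-thread of the enlarged pattern on the shortened interval.

The number of saturation steps is bounded, so a large $D$ absorbs all losses in length and precision. ∎

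**Proof of Proposition 12.** We may assume that $J$ is a multiple of $\pi$. Take the thread $(h_j,c_j)$ from Proposition 8(1), and put $\varepsilon=2^{-k}/(8(J+1))$.

For each $j$ and each $q\notin S_j$ there is a formula with deficit less than $\Delta_q(h_j)+\varepsilon$ at $q$ and size at most
$$W=J^{C'}+n_{K^c}(C'J)+n_{H^c}(C'k).$$
For $q\in K$ this follows from wideness and Lemma 5. For $q\in H\setminus K$ it holds because $(q,j)$ is not tight, by saturation. For $q\notin H$ we take deficit below $\varepsilon$.

Apply Lemma 3 to $h_j$, with $e^+=\varepsilon$ everywhere, $e^-=\varepsilon$ outside $V_j$ and $e^-=3$ on $V_j$. For the pairs in $S_j$ any literal suffices. Call the result $L_j$, and obtain $U_j$ by exchanging $e^+$ and $e^-$. Both formulas have size $O(W)$ and are within $\varepsilon$ of $h_j$ outside $V_j$. Moreover $L_j\le h_j+\varepsilon$ and $U_j\ge h_j-\varepsilon$ everywhere.

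We now improve a formula $\chi$ whose deficits on $S_0=S_J$ are at most $\eta$. Apply Lemma 3 to $h_J$, with $e^\pm(x)=\varepsilon$ if $(x,0)\in Z$ and $e^\pm(x)=\varepsilon+\eta$ otherwise. Since $S$ is not blocked, $\chi$ can be used for all pairs in $S_0$. The result $\psi_J$ has size at most $|X|^2|\chi|+O(W)$. For $j=J-1,\dots,0$ let
$$\psi_j=\max\bigl(L_j,\min(U_j,\bigcirc\psi_{j+1}\oplus c_j')\bigr),$$
where $c_j'$ is rational and within $\varepsilon$ of $c_j$.

The error $e_j=|\psi_j-h_j|$ is at most $\varepsilon$ outside $V_j$ and at most $\varepsilon+\bigcirc e_{j+1}$ on $V_j$. Since $Z$ is closed under transitions,
$$e_0(x)\le(J+1)\varepsilon+\eta\cdot\Pr\nolimits_{(x,0)}[\text{the first }J\text{ states lie in }V\setminus Z].$$
The set $V\setminus Z$ contains no BSCC. For some constant $\gamma>0$ and all large $J$, the probability is therefore at most $2^{-\gamma J-1}$.

So $\psi_0$ has deficits at most $2^{-k-2}+2^{-\gamma J}\eta$ on $S_0$, and size at most $|X|^2|\chi|+O(JW)$. Starting from a literal, $O(k/J)$ such rounds give deficit less than $2^{-k}$ and size $2^{O(k/J)}JW$. ∎

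**Lemma 20.** Let $(\nu_j)$ and $(\nu'_j)$ be periodic sequences of distributions with supports $A_j$ and $A_j'$, such that $\nu_j(\bigcirc f)=\nu_{j+1}(f)$ and $\nu'_j(\bigcirc f)=\nu'_{j+1}(f)$ for all $f$. Assume for all $j$ that $d=1$ on $A_j\times A'_j$, and that every state of $A_j\cup A_j'$ occurs in a pair of $H\cap(A_j\times A_j')$. Then every formula $\psi$ with $\nu_0(\psi)-\nu_0'(\psi)\ge1-\tau/C$ $\tau$-branches.

*Proof.* Assume that $\psi$ does not $\tau$-branch. Along its spine put $D_j=\nu_j(1-\psi_j)+\nu'_j(\psi_j)$.

If $D_j\le\tau/C$, then $\psi_j$ has deficit less than $\tau$ on all of $A_j\times A_j'$. So $\psi_{j+1}$ exists, and $\bigcirc\psi_{j+1}$ serves all pairs of $H\cap(A_j\times A'_j)$. Hence $\psi_j\le\bigcirc\psi_{j+1}+c_j$ on $A_j$, and the reverse inequality holds on $A_j'$. This gives $D_{j+1}\le D_j$.

By induction the spine is infinite, which is impossible. ∎

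**Proof of Proposition 13.** Let $(x,y)\in S_0$ with $(x,0),(y,0)\in Z$. Let $A_j$ and $A'_j$ be the slices at time $j$ of the BSCCs containing $(x,0)$ and $(y,0)$.

By the choice of $\pi$, these slices are cyclic classes of the original chain, and the $\pi$-step chain is irreducible and aperiodic on each of them. Let $\nu_j,\nu'_j$ be its stationary distributions. They satisfy the two equations in Lemma 20.

We first show that $d=1$ on $A_j\times A_j'$. Take a periodic thread. Since $A_j,A_j'\subseteq V_j$, the number $\vartheta=\nu_j(h_j)-\nu'_j(h_j)$ does not depend on $j$. For $u\in A_j$ and $v\in A_j'$ we have
$$h_j(u)-h_j(v)=\bigcirc^{t\pi}h_j(u)-\bigcirc^{t\pi}h_j(v)\longrightarrow\vartheta\qquad(t\to\infty).$$
Thus $d\ge\vartheta$ on $\bigcup_jA_j\times A_j'$, and $\vartheta=d(x,y)>0$.

Let $T$ be the set of pairs in this union whose distance is $\vartheta$. If $\vartheta<1$, then the pairs in $T$ have equal labels, and their optimal couplings are supported in $T$. By induction every $\mathsf{beh}^i(0)$ vanishes on $T$, contradicting $\vartheta>0$. So $\vartheta=1$.

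Assume now that for some $0\le i<\pi$, a state $u\in A_i$ occurs in no pair of $H\cap(A_i\times A_i')$. Put $\varepsilon=2^{-k-2}$. Let $\xi$ be the minimum, over $v\in A_i'$, of smallest formulas with deficit less than $\varepsilon$ at $(u,v)$. Then $\xi(u)>1-\varepsilon$, and $\xi<\varepsilon$ on $A_i'$. Define
$$\varphi_0=\xi,\qquad\varphi_{t+1}=\max(\xi,\bigcirc^\pi\varphi_t).$$
All $\varphi_t$ are below $\varepsilon$ on $A'_i$. On $A_i$, the value of $\varphi_t$ is at least $1-\varepsilon$ times the probability that the $\pi$-step chain visits $u$ within $t$ steps. For some $t=O(k)$ this is at least $1-2\varepsilon$. Then $\bigcirc^i\varphi_t$ establishes alternative 1 for $p=(x,y)$. The case of such a state in $A_i'$ is dual.

Otherwise Lemma 20 applies. Fix a multiple $t$ of $\pi$ such that the $t$-step distributions from $x$ and $y$ have supports $A_0$ and $A_0'$. Every $\eta$-thread on $[0,t]$ satisfies
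$$\bigcirc^th_t(x)-\bigcirc^th_t(y)\ge1-(2t+1)\eta.$$
Hence $\nu_0(h_t)-\nu'_0(h_t)\ge1-O(\eta)$. If $h_t$ is a formula and $\eta/\tau$ is small enough, then $h_t$ $\tau$-branches. This is alternative 2. ∎

**Proof of Theorem 14.** Call a pair *good* if it satisfies (2) for some $C$. We maintain a set $H$ of non-trivial pairs such that all pairs in $H^c$ are good. Initially $H$ contains all non-trivial pairs.

A pair that satisfies (1) is good, as one sees by substituting (2) for $n_{H^c}(Ck)$. The bounds in Lemma 6(2) and Proposition 13(1) imply (1).

If a pair of $H$ has no successor in $H$, we remove it. Otherwise we choose a successor in $H$ for each pair of $H$ and saturate the resulting cycles. If Proposition 12 or Proposition 13(1) applies to one of these patterns, we remove the good pair that it provides. We repeat this until no pair is removed, and then set $K^+=H$. For rational $\delta$ every step is effective, since successors can be found by linear programming.

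It remains to prove (3). Each of the final patterns falls under one of three cases:

- it is infeasible;
- it satisfies Proposition 13(2);
- it is feasible, and some $(q,i)$ with $q\in K$ and $0\le i<\pi$ is not wide.

Choose a large constant $C_1$, put $M=\lceil C_1J\rceil$, and choose $C_2$ large compared with $C_1$. Let $k\ge2C_2J$ and $\tau=2^{C_2J-k}$. By Proposition 11, a $2^{-k}$-heavy formula either $\tau$-branches, or its spine contains a $2^{-M}\tau$-thread of one of the patterns on $[-M,M]$.

In the first two cases such a thread does not exist. In the third case, Proposition 8(2), applied with $\lceil J\rceil+1$, yields a subformula with deficit less than $2^{-J}$ at $q\in K$. Therefore
$$m_H(k)\ge\min\{2\,m_H(k-C_2J),\,m_K(J)\}\qquad(k\ge2C_2J).$$
Iterating this inequality and using $m_H\ge1$ gives (3). ∎

**Proof of Theorem 15.** Put $K_0=\emptyset$ and $K_r=K_{r-1}^+$. We show by induction that
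$$p\in K_r\ \Rightarrow\ \log n_p(k)=\Omega(k^{1/r}),\qquad p\notin K_r\ \Rightarrow\ \log n_p(k)=O(k^{1/(r+1)}).$$
For $r=0$ the first implication is vacuous and the second is Lemma 5. For $r\ge1$ the upper bound follows from (2) with $J=k^{r/(r+1)}$. The lower bound follows from (3), with $J$ constant if $r=1$ and with $J=k^{(r-1)/r}$ if $r\ge2$.

These implications show that the sets $K_r$ increase, and that $\log n_p(k)=\Theta(k^{1/r})$ for $p\in K_r\setminus K_{r-1}$.

There is $R\le|X|^2$ with $K_{R+1}=K_R$. For $n=n_{K_R^c}$, inequality (2) with $J=k/\log k$ gives
$$n(k)\le k^{C}\,n(Ck/\log k).\tag{5}$$
After $O(\log k/\log\log k)$ applications of (5), the argument is below $\sqrt k$. Hence
$$\log n(k)\le\log n(\sqrt k)+O(\log^2k/\log\log k).$$
When this is iterated, the added terms decrease geometrically. So $\log n(k)=O(\log^2k/\log\log k)$.

For rational $\delta$ the sets $K_r$ are computable by Theorem 14. ∎

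## D Proofs for Section 6

**Proof of Proposition 16.**

*Distances.* Write $D=d(a,a')$ and $B=d(b,b')$. The values of a non-expansive function can be chosen independently on different labels. Hence $B=\frac3{25}D+\frac25B$, that is, $B=D/5$. Also $d(b'',b')=\frac{12}{25}d(z,z')\ge B$.

The table gives $D\le\frac15B+\frac45$. Equality is attained by the function that is $0$ at $a$ and $a'$, is $1-B$ at $b'$, and is $1$ elsewhere. Thus $D=\frac56$, $B=\frac16$ and $d(b'',b')=\frac25$.

For $h\in\mathcal N$ we obtain
$$\Delta_{(a,a')}(\bigcirc h)=\tfrac15\Delta_{(b,b')}(h)+\tfrac25(1-h(b''))+\tfrac25(1-h(z'))+\tfrac45h(a'),\tag{6}$$
$$\Delta_{(b,b')}(\bigcirc h)=\tfrac3{25}\Delta_{(a,a')}(h)+\tfrac25\Delta_{(b,b')}(h),\tag{7}$$
$$\Delta_{(b'',b')}(\bigcirc h)=\tfrac{12}{25}\Delta_{(z,z')}(h),\tag{8}$$
$$\bigcirc h(b')-\bigcirc h(a')=\tfrac15h(b')+\tfrac{12}{25}h(z')-\tfrac{17}{25}h(a').\tag{9}$$
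Let $H=\{(a,a'),(b,b')\}$.

*Upper bound.* For rational $0<s\le\frac15$, say that $\psi$ has *type* $(s,\eta)$ if its deficits on $H$ are at most $\eta$ and
$$\psi(a')=0,\qquad\psi(b'')=\psi(z')=1,\qquad\psi(b')=\tfrac35+s.$$
Let $\theta$ be a smallest formula with $\Delta_{(z,z')}(\theta)<s$, and let $c=1-\bigcirc\theta(b'')$. By (8), the formula
$$\xi_s=\max\bigl([\ell(z')],\ [\ell(b)]\oplus(s-\tfrac25),\ \min([\ell(b)],\bigcirc\theta\oplus c)\bigr)$$
has type $(s,2)$. Its size is $w(\log(1/s))+O(1)$.

Two operations are available on a formula $\psi$ of type $(s,\eta)$.

- By (6), (7) and (9), the formula $\max(\bigcirc\psi\ominus\bigcirc\psi(a'),\,\xi_{s/5})$ has type $(s/5,\frac{13}{25}\eta)$.
- The formula $\max(\psi,\min([\ell(b)],\psi\oplus(\frac15-s)))$ has type $(\frac15,\eta)$. There is no truncation at $b$, because $\psi(b)+\frac15-s\le\frac45+\frac16<1$.

Start from $\xi_{1/5}$. In each round, apply the first operation $J$ times and then the second operation once. After $O(k/J)$ rounds the deficit is less than $2^{-k}$. Each round doubles the size and adds $O(J\,w(CJ))$, which proves the upper bound.

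*Lower bound.* Let $k\ge2CJ$ and $\tau=2^{CJ-k}$. Let $\psi$ be a $2^{-k}$-heavy formula that does not $\tau$-branch. Put $M=2J+3$ and $\eta=9^M2^{-k}$, so that $\eta<\tau$ for large $C$.

By Lemma 4, (6) and (7), the spine reaches $\psi_M$. For $3\le j\le M$, both deficits of $\psi_j$ on $H$ are at most $\eta$, and so are $\psi_j(a')$, $1-\psi_j(b'')$ and $1-\psi_j(z')$.

The atom $\bigcirc\psi_{j+1}$ serves both pairs of $H$. Put $s_j=\psi_j(b')-\frac35$. Lemma 4 and (9) give $s_j=s_{j+1}/5+O(\eta)$ for $3\le j<M$. Hence, for $3\le j\le J+2$,
$$\Delta_{(b'',b')}(\psi_j)=s_j+O(\eta)\le5^{-J-1}+O(\eta)<\tfrac{12}{25}2^{-J}.$$
By Lemma 4 and (8), $\psi_j$ has an atom $\bigcirc\theta_j$ with $\Delta_{(z,z')}(\theta_j)<2^{-J}$. This atom differs from $\bigcirc\psi_{j+1}$, because $\psi_{j+1}(z')\ge1-\eta$ implies $\Delta_{(z,z')}(\psi_{j+1})\ge\frac56-\eta$.

So the $J$ occurrences $\theta_j$ are pairwise disjoint, and $|\psi|\ge J\,w(J)$. We have shown that
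$$m_H(k)\ge\min\{2\,m_H(k-CJ),\,J\,w(J)\}\qquad(k\ge2CJ),$$
and iteration gives the lower bound. ∎

**Proof of Theorem 17.** In the running example, apply Lemma 20 with $H$ as in Example 10, $\nu_j=\delta(x_1)$ and $\nu_j'=\delta(x_2)$. By Lemma 4, a smallest $2^{-k}$-heavy formula has the form $\bigcirc\psi$ with $\nu_0(\psi)-\nu'_0(\psi)>1-2^{-k}$. Hence $m_H(k)\ge2m_H(k-C)$ for large $k$. Together with Lemma 5, this gives $n_{(x_1,x_2)}(k)=2^{\Theta(k)}$.

Add a state $z$ labelled heads with $\delta(z)=\frac56\delta(x_1)+\frac16\delta(x_2)$, and let $z'=x_2$. Then $d(z,z')=\frac56$ and $\Delta_{(z,z')}(\bigcirc h)=\frac56\Delta_{(x_1,x_2)}(\bigcirc h)$. This settles the case $r=1$ with five states.

Given a pair of distance $\frac56$ with $\log w(k)=\Theta(k^{1/r})$, add a gadget over it. This changes neither the distances nor the witness sizes of the old states. By Proposition 16 with $J=\lceil k^{r/(r+1)}\rceil$, the new pair $(a,a')$ has distance $\frac56$ and satisfies $\log n(k)=\Theta(k^{1/(r+1)})$. ∎

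**Proof of Theorem 18.** Here $d(z,z')=d(a,a')$ and $\Delta_{(z,z')}(\bigcirc h)=\Delta_{(a,a')}(h)$. By Lemma 4, $n(k)\le w(k)\le n(k)+1$ for $k\ge1$.

Proposition 16 with $J=\lceil k/\log k\rceil$ gives the recurrence (5), and hence the upper bound.

Now take $J=\lceil k/\log^3k\rceil$. The first term of the minimum in Proposition 16 is $2^{\Omega(\log^3k)}$, which eventually exceeds the upper bound just proved. So for large $k$,
$$n(k)\ge\sqrt k\;n(k/\log^3k).$$
This can be applied $\Omega(\log k/\log\log k)$ times before the argument falls below $\sqrt k$. Each application contributes a factor of at least $k^{1/4}$. Therefore $\log n(k)=\Omega(\log^2k/\log\log k)$. ∎
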